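# The Optimal Exponent of Node Cloning for Separated Euclidean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Scripps and Tan clone bridge-nodes so that a clustering can satisfy all must-link and cannot-link constraints. We determine the worst-case exponent of this cloning for points in a Euclidean space of unrestricted dimension. We assume that must-links have length at most 1, cannot-links have length greater than a fixed $c\ge1$, and each node has at most $\Delta$ cannot-links. The exponent is

$$\rho(c)=\begin{cases}1 & 1\le c\le\sqrt2,\\ 4/c^2-1 & \sqrt2\le c\le\sqrt3,\\ 1/c^2 & c\ge\sqrt3.\end{cases}$$

For every $\varepsilon>0$ we construct examples that need $\Delta^{\rho(c)-\varepsilon}$ copies per node on average. We also give an algorithm that uses at most $\Delta^{\rho(c)+o(1)}\log n$ copies of each of the $n$ nodes. For $c\le\sqrt3$ the examples arise from distance thresholds alone. For larger $c$ they use only some of the distant pairs as cannot-links, and for pure thresholding we determine the exponent up to a constant factor.

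## 1. Introduction

Pairwise constraints on a clustering often cannot all be met by a partition. A path of must-link (ML) edges may join the two ends of a cannot-link (CL) edge. Scripps and Tan [20] call the inner nodes of such a path *bridge-nodes*, and remove the conflict by cloning nodes into several clusters. They study the hardness of minimizing the cloning and evaluate their MIN-CUT algorithm experimentally. This leaves open how much cloning is unavoidable.

The answer depends on where the constraints come from. They often agree with a Euclidean distance, with a gap between the lengths of the two kinds of edge:

- Upper and lower thresholds on cosine similarity create such a gap.
- So does a user who labels only pairs that are clearly close or clearly distant.
- For an arbitrary constraint graph, a semidefinite program can find an embedding with nearly the largest possible gap.

Suppose that CL edges are more than $c$ times as long as ML edges and that each node has at most $\Delta$ of them. If we ignore the geometry, $O(\Delta\log n)$ copies per node suffice [1, 9]. Locality-sensitive hashing [3] suggests that about $\Delta^{1/c^2}$ might be enough. However, a hash bucket may contain CL pairs, and the rare buckets that capture a given ML edge can be the ones most likely to contain them. We show that this difficulty can be overcome at no cost in the exponent when $c\ge\sqrt3$, and that it cannot when $1<c<\sqrt3$.

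Our contributions are:

1. examples that limit every cloning algorithm to the exponent $\rho(c)$,
2. an algorithm, MIDPOINT, that attains this exponent for all $c>\sqrt2$, and
3. the same optimal exponent for keeping ML edges in a random partition that violates no CL edge.

The examples adapt known constructions from graph coloring [10] and hashing [19]. The main new step is the algorithm, which shows that no worse examples exist.

Section 2 gives the definitions and the main theorem. Section 3 presents the examples. Section 4 reduces the upper bound to sampling one cluster, and Section 5 builds the sampler. Section 6 compares the bounds, Section 7 reviews earlier work, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1 Graph Representation

A constraint graph $G=(V,ML,CL)$ has $n\ge2$ nodes. Each node is a point of $\mathbb R^d$, and several nodes may share a position. The *CL degree* of $G$ is the largest number of CL edges at one node.

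DEFINITION 1 [*Separated Graph*]: *$G$ is $c$-separated if every ML edge has length at most 1 and every CL edge has length greater than $c$. It is a threshold graph if, in addition, all pairs at distance at most 1 are in ML and all pairs at distance greater than $c$ are in CL.*

DEFINITION 2 [*Valid Clustering*]: *A set of nodes is pure if it contains no CL edge. A valid clustering is a family of pure sets that covers $V$ and places both ends of each ML edge in some common set.*

These are the clusterings with zero impurity and zero incompleteness in [20]. A node has one *copy* for each cluster that contains it. If the average number of copies is $k$, then there are $n(k-1)$ additional nodes and the overlap measure of [20] equals $1-1/k$.

### 2.2 Main Result

Throughout, $c$ is fixed. Hidden constants may depend on $c$, and on $\varepsilon$ in the lower bounds, but never on the dimension.

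THEOREM 1. *Let $c\ge1$ and $\rho=\rho(c)=\min\{1,\max\{4/c^2-1,\ 1/c^2\}\}$.*

*(a) Let $\Delta\ge2$. Every $c$-separated graph of CL degree at most $\Delta$ has a valid clustering in which each node has at most $\Delta^{\rho}e^{O(\sqrt{\ln\Delta})}\ln n$ copies.*

*(b) For every $\varepsilon>0$ and arbitrarily large $\Delta$, there is a $c$-separated graph with CL degree at most $\Delta$ and $n\le\Delta^{O(1)}$ in which every valid clustering averages at least $\Delta^{\rho-\varepsilon}$ copies per node. For $c\le\sqrt3$ it can be taken to be a threshold graph.*

The clustering in (a) is found in expected polynomial time, in a model with exact real arithmetic and Gaussian sampling.

### 2.3 Probabilistic Tools

Besides Hoeffding's inequality, we use three standard facts [8]. Here $\xi$ is a standard Gaussian vector.

- A sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$ (Chernoff's bound).
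- A 1-Lipschitz function of $\xi$ has variance at most 1.
- For vectors $u_1,\dots,u_D$ of length at most 1, we have $\mathbb E\max_i\langle\xi,u_i\rangle\le\sqrt{2\ln D}$.

## 3. Effect of Bridge-Nodes on Overlap

Cloning can be forced by bridge-paths with two edges or by longer ones. The first cause gives the larger exponent when $c<\sqrt3$, and the second when $c>\sqrt3$.

### 3.1 Short Bridge-Paths

EXAMPLE 1. *Let $c\le\sqrt2$. Put $\Delta+1$ nodes at the corners of a regular simplex inscribed in the unit sphere, and $\Delta+1$ nodes at its center. The corners are $\sqrt{2+2/\Delta}$ apart, so the threshold graph has CL degree $\Delta$. Each central node must meet every corner, and a pure cluster holds at most one corner. The average number of copies therefore exceeds $\Delta/2$.*

For larger $c$ we replace the simplex by the random spherical graph of Feige, Langberg and Schechtman [10]. We include a proof because we need every distant pair to be a CL edge. The counting step follows a method used by Alon and Rödl [2].

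THEOREM 2. *Let $\sqrt2<c<2$ and $\varepsilon>0$. For arbitrarily large $\Delta$, there is a threshold graph with CL degree at most $\Delta$ and $n\le\Delta^{O(1)}$ whose valid clusterings all average at least $\Delta^{4/c^2-1-\varepsilon}$ copies per node.*

PROOF: Put $\gamma=c^2/2-1\in(0,1)$. Call unit vectors $x,y$ *far* if $\langle x,y\rangle<-\gamma$, which means that $|x-y|>c$. Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $d\to\infty$. For fixed $t\in(0,1)$, the cap $\{x_1\ge t\}$ has measure $(1-t^2)^{d/2}e^{o(d)}$.

Fix $0<s<(1-\gamma)/2$. Let $B=\{x_1\ge\sqrt s\}$ and $\mu=\nu(B)=(1-s)^{d/2}e^{o(d)}$. Let $\beta$ be the probability that two independent uniform points of $B$ are far. Their first coordinates tend to $\sqrt s$ in probability, and their remaining parts have independent uniform directions. Hence

$$\beta\ge\Big(1-\Big(\frac{\gamma+s}{1-s}\Big)^2\Big)^{d/2}e^{-o(d)}=\Big(\frac{(1+\gamma)(1-\gamma-2s)}{(1-s)^2}\Big)^{d/2}e^{-o(d)}.$$

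We use the rearrangement inequality of Baernstein and Taylor [6]. For a bounded nondecreasing function $\kappa$ and sets $A,A'$ of measure $\mu$, it says that $\int_A\int_{A'}\kappa(\langle x,y\rangle)\,d\nu\,d\nu$ is largest when $A=A'=B$. Take $\kappa$ to be the indicator of $[-\gamma,1]$. Then at least a $\beta$ fraction of $A\times A'$ is far. Averaging over subsets of measure $\mu$ extends this to all sets of measure at least $\mu$. In particular:

(∗) If $\nu(A)\ge\mu$, then the points that are far from less than a $\beta$ fraction of $A$ have measure less than $\mu$.

Draw $k$ uniform points in sequence. Let $A_i$ be the set of points that are far from none of the first $i-1$. Call step $i$ *shrinking* if $\nu(A_i)\ge\mu$ and the $i$th point is far from at least a $\beta$ fraction of $A_i$. There are at most $h=1+\ln(1/\mu)/\beta$ shrinking steps.

Given the past, the probability that the $i$th point lies in $A_i$ and the step is not shrinking is at most $\mu$. This follows from (∗) if $\nu(A_i)\ge\mu$, and is immediate otherwise. Summing over the possible sets of shrinking steps, the $k$ points contain no far pair with probability at most $2^k\mu^{k-h}$.

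Take $k=\lceil h\ln(1/\mu)\rceil$, so that $\mu^{-h}\le e^k$, and draw $N=\lfloor k/(30\mu)\rfloor$ uniform points. The expected number of $k$-subsets with no far pair is at most

$$(eN/k)^k(2e\mu)^k\le(2e^2/30)^k<2^{-k}.$$

Since $k=O(d^2/\beta)$, the expected number of points far from a given one is at most

$$N(1-\gamma^2)^{d/2}e^{o(d)}\le\Lambda^{d/2}e^{o(d)},\qquad \Lambda=\frac{(1-\gamma)(1-s)}{1-\gamma-2s}>1.$$

Also $N=e^{O(d)}$. By Chernoff's bound, some outcome has no pure $k$-subset and has CL degree at most $\Delta=\Lambda^{d/2}e^{o(d)}$.

Add $N$ nodes at the origin and take the threshold graph. Each added node is must-linked to all $N$ points on the sphere, so it needs at least $N/k$ copies. The average number of copies is therefore $\Omega(1/\mu)=\Delta^{\theta-o(1)}$, where $\theta=-\ln(1-s)/\ln\Lambda$. As $s\to0$,

$$\theta\to\frac{1-\gamma}{1+\gamma}=\frac4{c^2}-1.\qquad■$$

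### 3.2 Long Bridge-Paths

We now use the cube $\{0,1\}^d$, where Euclidean distance is the square root of Hamming distance. A *$\delta$-perturbation* of a point flips each bit independently with probability $\delta$. For a nonempty set $A$, let $S_\delta(A)$ be the probability that a $\delta$-perturbation of a uniform point of $A$ stays in $A$.

LEMMA 1. *Let $V=\{0,1\}^d$. Suppose that a uniform point and its $\delta$-perturbation form an ML edge with probability at least $1/2$, and that $S_\delta(A)\le\sigma$ for every nonempty pure set $A$. Then every valid clustering averages at least $1/(2\sigma)$ copies per node.*

PROOF: The random pair lies in a cluster $A$ with probability $S_\delta(A)|A|/n$. Summing over the clusters gives $1/2\le\sigma\sum_A|A|/n$. ■

The next proof combines the convexity argument of O'Donnell, Wu and Zhou [19] with a random choice of CL edges.

THEOREM 3. *Let $c\ge1$ and $\varepsilon>0$. For arbitrarily large $\Delta$, there is a $c$-separated graph with CL degree at most $\Delta$ and $n\le\Delta^{O(1)}$ whose valid clusterings all average at least $\Delta^{1/c^2-\varepsilon}$ copies per node.*

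PROOF: Fix $\lambda>c^2$ with $1/\lambda>1/c^2-\varepsilon$. For $0<\delta<1/2$, define $\delta'$ by $1-2\delta'=(1-2\delta)^\lambda$. The Fourier expansion of the indicator of $A$ gives $S_\delta(A)=\sum_iw_i(1-2\delta)^i$, where the weights $w_i\ge0$ sum to 1 and do not depend on $\delta$. By Jensen's inequality,

$$S_\delta(A)\le S_{\delta'}(A)^{1/\lambda}.\tag{1}$$

As $\delta\to0$ we have $\delta'/\delta\to\lambda$. We can therefore fix $\delta$ and $0<\eta<\delta$ with $\delta'-\eta>c^2(\delta+\eta)$.

Let $d$ be large and put $R=\lceil e^{\eta^2d}\rceil$. The ML edges are all pairs at Hamming distance at most $(\delta+\eta)d$. Each node draws $R$ independent $\delta'$-perturbations of itself, and is cannot-linked to those at Hamming distance at least $(\delta'-\eta)d$. After scaling, the graph is $c$-separated.

Each node is drawn $R$ times in expectation. By Chernoff's bound, the CL degree is at most $\Delta=7R$ with probability $1-o(1)$.

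A draw is too short with probability at most $e^{-2\eta^2d}\le d/R$. So if $S_{\delta'}(A)\ge2d/R$, the expected number of draws that create a CL edge inside $A$ is at least $d|A|$. The draws are independent, so $A$ is pure with probability at most $e^{-d|A|}$. There are at most $2^{di}$ sets of size $i$, and $\sum_{i\ge1}(2/e)^{di}=o(1)$.

Thus some outcome has CL degree at most $\Delta$ and has $S_{\delta'}(A)<2d/R$ for every nonempty pure set $A$. Hoeffding's inequality gives the first hypothesis of Lemma 1. By (1) and that lemma, the average number of copies is at least $\frac12(R/2d)^{1/\lambda}=\Delta^{1/\lambda-o(1)}$. ■

Example 1 and Theorems 2 and 3 prove Theorem 1(b).

The graph in Theorem 3 is not a threshold graph. A standard argument, in the spirit of [17], shows that threshold graphs still have an exponent of order $1/c^2$.

THEOREM 4. *For every $c\ge1$ there are arbitrarily large threshold graphs whose valid clusterings all average at least $\frac12n^{1/(23c^2)}$ copies per node.*

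PROOF: Let $d$ be a large multiple of 4. On the cube, put the ML threshold at Hamming distance $d/(2c^2)$ and the CL threshold at $d/2$. By Kleitman's theorem [16], a set of diameter at most $d/2$ is no larger than a Hamming ball of radius $d/4$. A pure set $A$ therefore has density at most $e^{-d/8}$.

The small-set expansion theorem [18] states that $S_\delta(A)\le(|A|/2^d)^{\delta/(1-\delta)}$ for $\delta\le1/2$. Apply Lemma 1 with $\delta=1/(4c^2)$ and $\sigma=e^{-d/(32c^2)}$, and note that $32\ln2<23$. ■

## 4. Methodology for Limiting Overlap

To match the examples, it is enough to generate one random cluster that favors ML edges.

DEFINITION 3 [*Sampler*]: *A sampler of rate $\pi\in(0,1]$ and quality $p\in(0,1]$ is a random pure set $C$ such that $\Pr[v\in C]\le\pi$ for every node $v$, and $\Pr[x,y\in C]\ge p\pi$ for every ML edge $(x,y)$.*

LEMMA 2. *A sampler of quality $p$ yields*

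*(i) a valid clustering with at most $30(\ln n)/p$ copies of each node, and*

*(ii) a random partition into pure sets that keeps each ML edge with probability at least $p/2$.*

PROOF: (i) Take $\lceil3\ln n/(p\pi)\rceil$ independent samples, and make each unused node a singleton. A given ML edge is missed with probability at most $n^{-3}$. The number of samples containing a given node has mean at most $5(\ln n)/p$, so it reaches $30(\ln n)/p$ with probability at most $2^{-30\ln n}$. The attempt succeeds with probability at least $1/2$, and we repeat it until it does.

(ii) Take an infinite sequence of samples. Assign each node to the first sample that contains it, or to a singleton if there is none. The first sample that meets $\{x,y\}$ contains both nodes with probability at least $p\pi/(2\pi)$. ■

## 5. Toward an Optimal Algorithm

### 5.1 RANDOM

The first sampler, due to Alon [1], ignores the geometry. Mark each node independently with probability $\pi=1/(4\Delta)$, and keep the marked nodes that have no marked CL neighbor. Both ends of an ML edge are kept with probability at least $\pi^2(1-2\Delta\pi)=\pi^2/2$. The quality is $1/(8\Delta)$, which proves Theorem 1(a) for $c\le\sqrt2$.

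### 5.2 MIDPOINT

From now on $c>\sqrt2$. Put

$$D=\Delta+1,\qquad L=\sqrt{2\ln D},\qquad r=\sqrt{\rho(c)}.$$

Let $\alpha=rc^2/(4-c^2)$ if $c<2$, and $\alpha=c$ if $c\ge2$. In both cases $\alpha>r$. Put $J=\lceil2\alpha L\rceil+28$.

DEFINITION 4 [*Safe Region*]: *Let $U_v$ consist of the zero vector and the unit vectors $(w-v)/|w-v|$ for $(v,w)\in CL$. The safe region of $v$ is*

$$K_v=\{g:\ \langle g-v,u\rangle\le c/2\text{ for all }u\in U_v\}.$$

The sampler draws a center $g$, and a node may join only if $g$ is in its safe region. Each node seeks centers in two places: near itself, and near the points at distance $c/2$ along its CL edges. For the shortest possible CL edges these are essentially the midpoints. The second place is useful when an ML edge pulls the center toward the boundary of the safe region.

Let $\varphi_j$ be the density of the centered Gaussian with covariance $j^{-2}I$. For a given $j$, define a probability density $m_v$ and its restriction $f_v$ to the safe region:

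$$m_v(g)=\frac12\varphi_j(g-v)+\frac1{2|U_v|}\sum_{u\in U_v}\varphi_j\Big(g-v-\frac c2u\Big),\qquad f_v=m_v\mathbf 1_{K_v}.$$

**Table 1: MIDPOINT Sampler**

Input: A $c$-separated graph of CL degree at most $\Delta$

Output: One cluster $C$

1. Choose $j$ uniformly from $\{1,\dots,J\}$.
2. Choose a uniform node $v_0$ and draw $g$ from $m_{v_0}$.
3. Draw $t$ uniformly from the interval $(0,\sum_vm_v(g))$.
4. Return $C=\{v:\ t<f_v(g)\}$.

Steps 2–4 are the usual correlated sampling method [15]. What is new is the choice of the functions $f_v$.

PROOF OF CORRECTNESS:

Theorem 5 shows that $C$ is pure and expresses its quality as an integral. Lemmas 3–5 then prepare the bound on that integral in Theorem 6.

THEOREM 5. *The set $C$ is pure. Given $j$, we have $\Pr[v\in C]\le1/n$ and $\Pr[x,y\in C]=\frac1n\int\min(f_x,f_y)$.*

PROOF: Let $(v,w)\in CL$ and $u=(w-v)/|w-v|$. For every $g$,

$$\langle g-v,u\rangle+\langle g-w,-u\rangle=|w-v|>c.$$

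So $K_v$ and $K_w$ are disjoint, and $C$ is pure. Given $j$, the pair $(g,t)$ has constant density $1/n$ on the region $0<t<\sum_vm_v(g)$. Both probability statements follow. ■

The first lemma is where the two branches of $\rho$ enter.

LEMMA 3. *Let $q(s)=s^2+1-c^2(s+r)^2/4$. Then $q(\alpha)\le0$, and $q(s)\le\rho$ for all $s\in[r,\alpha]$.*

PROOF: If $c<2$, then $q$ is convex with its minimum at $\alpha$, and $q(\alpha)=1-r^2c^2/(4-c^2)$. This is at most 0 because $\rho\ge4/c^2-1$.

If $c\ge2$, then $r=1/c$, the function $q$ decreases on $[0,\infty)$, and $q(c)\le c^2+1-(c+1/c)^2<0$.

In both cases $q(s)\le q(r)=\rho+1-\rho c^2$ on $[r,\alpha]$. This is at most $\rho$ because $\rho\ge1/c^2$. ■

Fix an ML edge $(x,y)$ and put $z=y-x$, so that $|z|\le1$. For a standard Gaussian vector $\xi$ and $a,b\ge0$, define

$$Z_x(a)=\max_{u\in U_x}\langle az+\xi,u\rangle,\qquad Z_y(b)=\max_{u\in U_y}\langle-bz+\xi,u\rangle.$$

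These measure how far a center displaced along the ML edge advances in the CL directions. Each is 1-Lipschitz in its argument and in $\xi$. Let $F_x(a)$ and $F_y(b)$ be their expectations.

LEMMA 4. *For all $a\ge0$, both $F_x(a)$ and $F_y(a)$ are at most $\sqrt{a^2+L^2}+2$.*

PROOF: Choose a unit vector $\hat z$ with $z=|z|\hat z$. Write each $u\in U_x$ as $\theta\hat z+\theta'u'$, where $\theta'\ge0$, $\theta^2+\theta'^2\le1$, and $u'$ is zero or a unit vector orthogonal to $\hat z$. For $u=0$ take $u'=0$.

Let $M=\max_u\langle\xi,u'\rangle\ge0$. Its mean is at most $L$ and its variance is at most 1, so $\mathbb EM^2\le L^2+1$. By Cauchy–Schwarz,

$$\langle az+\xi,u\rangle\le|\theta|a+\theta'M+|\langle\xi,\hat z\rangle|\le\sqrt{a^2+M^2}+|\langle\xi,\hat z\rangle|.$$

Jensen's inequality gives $F_x(a)\le\sqrt{a^2+L^2+1}+1$, which implies the claim. The proof for $y$ is the same. ■

We next choose the two displacements. Each end of the edge will either have the smallest allowed displacement or find the center near the boundary of its safe region.

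LEMMA 5. *There are $a,b\in[rL,\alpha L]$ such that*

- *$F_x(a)\le c(a+b)/2+2$, with equality unless $a=rL$, and*
- *$F_y(b)\le c(a+b)/2+2$, with equality unless $b=rL$.*

PROOF: Let $I=[rL,\alpha L]$, and let $P$ map each real number to the nearest point of $I$. Put

$$E_x=F_x(a)-c(a+b)/2-2,\qquad E_y=F_y(b)-c(a+b)/2-2.$$

The map $(a,b)\mapsto(P(a+E_x),P(b+E_y))$ is continuous from $I^2$ to itself. By Brouwer's theorem it has a fixed point.

If $E_x<0$ at that point, then $a=rL$. If $E_x>0$, then $a=\alpha L$. But in that case Lemmas 4 and 3 give

$$F_x(a)-2\le L\sqrt{\alpha^2+1}\le cL(\alpha+r)/2\le c(a+b)/2,$$

a contradiction. The same reasoning applies to $y$. ■

THEOREM 6. *For every ML edge $(x,y)$ there is a $j\in\{1,\dots,J\}$ with $\int\min(f_x,f_y)\ge D^{-\rho}e^{-O(L)}$.*

PROOF: Take $a,b$ from Lemma 5. Choose $\tau\in[13,14)$ so that $j=a+b+2\tau$ is an integer. Then $j\le J=O(L)$. Consider the random center

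$$g=x+\frac{(a+\tau)z+\xi}{j}=y+\frac{-(b+\tau)z+\xi}{j},$$

and let $\psi$ be its density. Call $g$ *typical* if

$$|Z_x(a)-F_x(a)|\le3,\qquad|Z_y(b)-F_y(b)|\le3,\qquad|\langle\xi,z\rangle|\le3.$$

All three variables have variance at most 1. By Chebyshev's inequality, $g$ is typical with probability at least $2/3$. We will show that every typical $g$ satisfies

$$f_x(g)\ge\psi(g)\,D^{-\rho}e^{-O(L)}.\tag{2}$$

The same bound for $f_y$ follows by symmetry. Integrating over the typical centers then proves the theorem.

*The center is safe.* Since $(c-1)\tau>13(\sqrt2-1)>5$,

$$Z_x(a+\tau)\le F_x(a)+3+\tau\le\frac{c(a+b)}2+5+\tau\le\frac{cj}2.$$

This says that $g\in K_x$, so $f_x(g)=m_x(g)$. We also have

$$\frac{\varphi_j(g-x)}{\psi(g)}=\exp\Big(-\frac{(a+\tau)^2|z|^2}2-(a+\tau)\langle\xi,z\rangle\Big)\ge e^{-a^2/2-O(L)}.\tag{3}$$

*Case 1: $a=rL$.* Here $e^{-a^2/2}=D^{-\rho}$. So (3) and the first term of $m_x$ give (2).

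*Case 2: $a>rL$.* Here $F_x(a)=c(a+b)/2+2$, and so

$$Z_x(a+\tau)\ge F_x(a)-3-\tau\ge cj/2-O(1).$$

Let $u\in U_x$ attain the maximum in $Z_x(a+\tau)$. Then

$$\frac{\varphi_j(g-x-\frac c2u)}{\varphi_j(g-x)}=\exp\Big(\frac{cj}2Z_x(a+\tau)-\frac{c^2j^2|u|^2}8\Big)\ge e^{c^2j^2/8-O(L)}.$$

This Gaussian has weight at least $1/(2D)=\frac12e^{-L^2/2}$ in $m_x$. Using (3) and $j\ge a+rL$, we obtain

$$\frac{m_x(g)}{\psi(g)}\ge\exp\Big(-\frac12\Big[a^2+L^2-\frac{c^2(a+rL)^2}4\Big]-O(L)\Big)=D^{-q(a/L)}e^{-O(L)}.$$

By Lemma 3, $q(a/L)\le\rho$. This proves (2). ■

### 5.3 Bounds With and Without Cloning

Step 1 picks the value of $j$ given by Theorem 6 with probability $1/J$. By Theorems 5 and 6, MIDPOINT is therefore a sampler of rate $1/n$ and quality $\Delta^{-\rho}e^{-O(\sqrt{\ln\Delta})}$. Lemma 2(i) completes the proof of Theorem 1(a). We may assume $\Delta\le n$, so the number of samples is polynomial in $n$.

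Scripps and Tan observe a trade-off between impurity and incompleteness for ordinary partitions. The same sampler gives the optimal guarantee per ML edge at zero impurity.

THEOREM 7. *Let $c\ge1$ and $\Delta\ge2$. Every $c$-separated graph of CL degree at most $\Delta$ has a random partition into pure sets that keeps each ML edge with probability at least $\Delta^{-\rho(c)}e^{-O(\sqrt{\ln\Delta})}$. No smaller constant can replace $\rho(c)$.*

PROOF: Apply Lemma 2(ii) to RANDOM or MIDPOINT. Conversely, suppose that each ML edge is kept with probability at least $p$. Then $\lceil3(\ln n)/p\rceil$ independent partitions form a valid clustering with positive probability. The graphs of Theorem 1(b) have $\ln n=O(\ln\Delta)$, so they force $p\le\Delta^{-\rho+\varepsilon+o(1)}$. ■

In particular, fix $c\ge\sqrt3$. Then any $n$ Euclidean points have a random partition into sets of diameter at most $c$ that keeps each pair at distance at most 1 together with probability at least $n^{-1/c^2-o(1)}$.

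## 6. Evaluation of the Bounds

Table 2 compares the proved exponents of $\Delta$. We report no experiments.

The middle row is what our analysis gives if each node seeks centers only near itself. In that version one takes $a=b=L/\sqrt{c^2-1}$, which makes the center safe by Lemma 4, and argues as in Case 1. The midpoints supply the rest of the improvement.

| | $c=\sqrt2$ | $c=3/2$ | $c=\sqrt3$ | $c=2$ | $c=3$ |
|---|---|---|---|---|---|
| RANDOM | 1 | 1 | 1 | 1 | 1 |
| No midpoints | 1 | 4/5 | 1/2 | 1/3 | 1/8 |
| Optimal, $\rho(c)$ | 1 | 7/9 | 1/3 | 1/4 | 1/9 |

Table 2: Exponent of $\Delta$ in the number of copies per node.

The last row limits MIN-CUT, with or without later merging of clusters, and every other algorithm that returns valid clusterings.

## 7. Related Work

Cloning under ML and CL constraints is due to Scripps and Tan [20]. When every pair is constrained, minimizing the copies is the sigma clique cover problem. Davoodi, Javadi and Omoomi [9] bounded its value by $O(n\Delta\log n)$, following Alon [1]. Firbas et al. [12] and Bentert et al. [7] study the complexity of related vertex splitting problems. These works do not use distances.

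Karger, Motwani and Sudan [14] color vector $k$-colorable graphs with about $\Delta^{1-2/k}$ colors, and Feige, Langberg and Schechtman [10] show that this exponent is tight. With $c^2=2k/(k-1)$ it equals $4/c^2-1$. In our terms, these results treat the case in which the bridge-nodes all sit at one point. Theorem 1(a) allows an arbitrary ML graph.

Andoni and Indyk [3] obtained the hashing exponent $1/c^2$, and O'Donnell, Wu and Zhou [19] proved it optimal for data-independent hashing. Andoni and Razenshteyn [5] reach $1/(2c^2-1)$ with data-dependent methods. That exponent is measured against $n$ rather than $\Delta$, so it does not conflict with Theorem 3. All of these schemes allow distant points to share a bucket. Treating the two ends of a close pair unequally is familiar from time-space trade-offs [4]. Our analysis chooses the imbalance separately for each ML edge.

Hashing has also been used to build Euclidean spanners and clusters of bounded diameter, by Har-Peled, Indyk and Sidiropoulos [13] and by Filtser and Neiman [11]. These constructions give $n^{O(1/c^2)}$ clusters per point. We know of no earlier result that attains the exponent $1/c^2$ with no CL violations, or that identifies where this becomes possible.

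## 8. Conclusions and Future Work

For $c$-separated Euclidean constraints, the worst-case number of copies per node has exponent $\rho(c)$ in the CL degree. A gap of at most $\sqrt2$ does not reduce the exponent. Between $\sqrt2$ and $\sqrt3$ the worst case comes from coloring the neighbors of a bridge-node. From $\sqrt3$ on, the exponent is that of data-independent hashing.

Two questions remain open. For threshold graphs with $c>\sqrt3$, we have shown only that the exponent lies between $\max\{4/c^2-1,\ 1/(23c^2)\}$ and $1/c^2$. Also, the examples in Theorems 2 and 3 have $\Delta$ equal to a small power of $n$, so they do not settle the best exponent in terms of $n$ alone when $c>\sqrt2$.
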